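# The Computational Price of Misspecification in Linear Bandits on Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Work on misspecified linear bandits has left a gap between statistics and computation. When rewards are within $\epsilon$ of a linear function of $d$ features, a learner that enumerates the actions loses about $\epsilon\sqrt d$ per round. Efficient learners for exponentially large action sets guarantee only $\epsilon d$. We show that for action sets given by linear programs, the answer in polynomial time is $\epsilon d^{3/4}$. Our algorithm uses dual solutions to bound the uncertainty of actions it never examines, and has regret $\tilde O(d\sqrt T+\epsilon d^{3/4}T)$ over $T$ rounds without knowing $\epsilon$. Under the planted clique conjecture, the exponent $3/4$ cannot be lowered. Under its bipartite version, this holds even when the horizon is an arbitrarily large polynomial in the size of the linear program. The same exponent is optimal for efficient reductions from contextual bandits to online regression.

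## 1. Introduction

Linear features let a learner generalize across far more actions than it can try, but they describe rewards only approximately. The misspecified linear bandit models this by placing the mean reward of each action $x\in\mathbb R^d$ within $\epsilon$ of $\langle x,\theta\rangle$. A learner then loses a multiple of $\epsilon$ per round. We call this multiple its *amplification*.

The statistical question is settled. With polynomially many samples, amplification of order $\sqrt d$ is necessary up to logarithms, and elimination with an optimal design attains it (Du et al. 2020, Lattimore et al. 2020). The same factor appears in contextual bandits. Given an online regression oracle with regret $\mathrm{Reg}$, one can achieve regret of order $\sqrt d(\sqrt{T\,\mathrm{Reg}}+\epsilon T)$ (Foster et al. 2020). These algorithms enumerate the actions, which is infeasible for paths, matchings or subsets of a catalogue.

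Efficient methods replace the optimal design with a barycentric spanner (Awerbuch and Kleinberg 2008) or a coordinatewise uncertainty check, and $\sqrt d$ becomes $d$. This loss appears in the contextual bandit algorithms of Zhu et al. (2022) and in the general-purpose planner of Tkachuk et al. (2023). In the well-specified model, Gopalan (2026) recently attained the minimax rate with one linear optimization per round. Two questions remain for the misspecified model. Can a polynomial-time learner beat amplification $d$? Can it reach $\sqrt d$?

For action sets given by linear programs, we answer yes to the first and, under standard conjectures, no to the second. Our *contributions* are as follows.

1. We give polynomial-time learners with regret $\tilde O(d\sqrt T+\epsilon d^{3/4}T)$ on a fixed polytope, and $\tilde O(d^{3/4}(\sqrt{T\,\mathrm{Reg}}+\epsilon T))$ on adaptively chosen polytopes with a regression oracle.

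2. We prove that the exponent $3/4$ is optimal in both results under the planted clique conjecture.

3. Under the bipartite planted clique conjecture, we show that no polynomial number of additional samples helps. The proof uses polynomial extrapolation to turn an information-theoretic bound for a few planted columns into a computational bound for many.

### 1.1. Other Related Literature

Our arguments draw on three lines of work.

The first concerns uncertainty maximization. Luo and Bayati (2023) control regret through computable bounds on an *uncertainty ratio*, which compares the uncertainty of the optimal action with that of the chosen one. We bound the same kind of ratio uniformly over a polytope. With only oracle access to a convex body, such norm maximization loses a factor $\sqrt{d/\log d}$ (Brieden et al. 2001). We use more than oracle access, through the slack factorization of Yannakakis (1991). Taking the better of two kinds of candidate directions is familiar from sparse PCA (Chan et al. 2016).

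The second concerns learning from a core set. Our elimination scheme follows Lattimore et al. (2020). Our contextual rule is a layered form of the gap weighting in Foster et al. (2020) and Zhu et al. (2022).

The third concerns hardness. Kosoy and Pathak (2026) separate efficient planning from efficient learning in robust bandits, a different model. Our reductions use Gaussianization (Ma and Wu 2015), random rotations (Brennan and Bresler 2019), products of planted instances (Alon et al. 2011), and the weak dependence of a short output on any one of many inputs (Drucker 2015). The closest technique is that of Nagda and Raghavendra (2025), who use resampling to compare efficient planted clique tests with low-degree polynomials. We apply resampling to the moments of a learner's actions and extrapolate in the resampling rate.

## 2. Setup and Preliminaries

**Notations.** We write $\|x\|_V=\sqrt{x^\top Vx}$ and let $\mathcal B_d$ be the unit ball. Tensors carry the Euclidean inner product. The notation $\tilde O$ hides powers of $\log(dmT)$, and $T\ge2$ throughout.

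**Problem formulation and assumptions.** A *polytope with $m$ inequalities* is a set $X=\{\Phi y:Ay\le a\}\subset\mathbb R^d$. Here $\Phi,A,a$ are given rational data, $A$ has $m$ rows, and $\{y:Ay\le a\}$ is nonempty and bounded. This covers additive features of bipartite matchings, spanning trees, paths in acyclic graphs, and subsets of bounded size.

In round $t$, the learner sees a context and a polytope $X_t\subset\mathcal B_d$ with at most $m$ inequalities. It chooses $x_t\in X_t$ and receives $r_t\in[-1,1]$ with conditional mean $\mu_t(x_t)$. Its regret is
$$\mathcal R(T)=\mathbb E\sum_{t=1}^T\Big(\sup_{x\in X_t}\mu_t(x)-\mu_t(x_t)\Big).$$
If only vertices can be played, our algorithms can play a random vertex with mean $x_t$.

**Assumption 1 (Misspecification).** There is $\theta_t\in\mathcal B_d$ with $|\mu_t(x)-\langle x,\theta_t\rangle|\le\epsilon$ on $X_t$. Both $\mu_t$ and $\theta_t$ are determined before round $t$ is played.

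In the *fixed model*, $X_t$, $\mu_t$ and $\theta_t$ do not depend on $t$. In the *contextual model*, contexts and polytopes may depend on the past, and $\theta_t$ is an unknown function of the context. Apart from the rewards, the learner's only access to this function is the following oracle.

**Assumption 2 (Regression oracle).** Before each action, the oracle supplies $\hat\theta_t\in\mathcal B_d$. For a known $\mathrm{Reg}\ge1$, it guarantees
$$\sum_t(\langle x_t,\hat\theta_t\rangle-r_t)^2-\sum_t(\langle x_t,\theta_t\rangle-r_t)^2\le\mathrm{Reg}.$$

A randomized learner is *efficient* if its running time is polynomial in $T$ and the encoding length of its input.

### 2.1. Planted Clique and Orthogonal Decomposition

Two sequences of distributions are *indistinguishable* if the acceptance probabilities of every randomized polynomial-time test differ by $o(1)$.

**Conjecture 1 (Planted clique).** For fixed $\tau>0$ and $k=O(n^{1/2-\tau})$, the graph $G(n,1/2)$ is indistinguishable from the same graph with a clique planted on $k$ uniform vertices.

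**Conjecture 2 (Bipartite planted clique).** Fix $\tau\in(0,1/2)$ and an integer $c\ge1$, and let $N=d^{3c}$. A uniform matrix in $\{\pm1\}^{d\times N}$ is indistinguishable from one in which a uniform $\lceil d^{1/2-\tau}\rceil\times N^{1/3}$ submatrix is set to $+1$.

Conjecture 2 is a special case of the bipartite conjecture of Brennan and Bresler (2020). As usual, real numbers in our reductions are generated to polynomially many bits. The resulting errors are exponentially small, and we omit them.

We use two standard facts. First, a weighted sum $Y$ of independent uniform signs with variance at most one satisfies
$$\mathbb E e^{Y^2/4}\le\sqrt2. \tag{1}$$

Second, a vector-valued function $f$ of independent variables has an orthogonal decomposition $f=\sum_I f_I$ over subsets $I$ of the variables (O'Donnell 2014, Chapter 8). Here $f_\emptyset=\mathbb Ef$, and $f_{\{i\}}$ is the conditional mean given variable $i$, minus $f_\emptyset$. Let $\mathsf T_pf$ be the mean of $f$ when each variable is independently kept with probability $p$ and otherwise resampled. Then
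$$\mathsf T_pf=\sum_I p^{|I|}f_I,\qquad \sum_I\mathbb E\|f_I\|^2=\mathbb E\|f\|^2. \tag{2}$$

## 3. Core Sets from Dual Solutions

This section builds a small set of actions whose rewards predict all the others. The basic routine solves linear programs in random directions, then uses their dual solutions to form one new direction per inequality.

**Algorithm 1 (Probe).** The input is $X=\{\Phi y:Ay\le a\}$ and $\delta\in(0,1)$.

1. Draw $n=md+\lceil8d\log(2d/\delta)\rceil$ independent uniform vectors $g_j\in\{\pm1\}^d$. Set $G=\frac1n\sum_jg_jg_j^\top$.
2. Maximize $\langle g_j,x\rangle$ and $\langle-g_j,x\rangle$ over $X$. Let $\lambda_j\in\mathbb R^m_+$ be an optimal dual solution for $g_j$.
3. Let $\psi_0$ be any maximizer found so far. For $1\le i\le m$, set $\psi_i=G^{-1}\frac1n\sum_j\lambda_{ji}g_j$, using the pseudoinverse if needed.
4. Maximize $\langle\pm\psi_i,x\rangle$ over $X$ for $0\le i\le m$. Return all maximizers from steps 2 and 4.

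**Proposition 1.** Let $\bar r$ be the largest norm of a returned point, and let $\Lambda=24\sqrt{d\log(m+1)}$. With probability at least $1-\delta$, every $x\in X$ can be written as $\sum_{i=0}^mt_i\psi_i$ with $\sum_i|t_i|\|\psi_i\|\le\Lambda\bar r$, and satisfies $\|x\|\le\sqrt\Lambda\,\bar r$.

After a change of coordinates, Proposition 1 compares the uncertainty of any action with that of the most uncertain returned action. Repeatedly adding the latter to a set gives a core set. Define
$$M=m+T,\qquad K=d\lceil6+2\log_2T\rceil,\qquad \alpha=10\,(d\log(M+1))^{1/4}.$$

**Proposition 2.** Let $X\subset\mathcal B_d$ have at most $M$ inequalities. In polynomial time one can find a multiset $\mathcal C\subset X$ of size $K$ such that, with probability at least $1-T^{-3}$, the matrix $V=I/T+\sum_{x\in\mathcal C}xx^\top$ satisfies:

(a) $\|x\|_{V^{-1}}\le\alpha$ for all $x\in X$;

(b) $X\subset\operatorname{conv}\{\pm p_0,\dots,\pm p_M\}$ for some vectors with $\|p_i\|_{V^{-1}}\le\alpha^2$.

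Part (a) controls misspecification, with amplification $\alpha\sqrt K=\tilde O(d^{3/4})$. Part (b) controls noise through a union bound over only $M+1$ vectors.

## 4. Regret Analysis

We now turn core sets into learners. The proofs for this section and the previous one are in Appendix C.

**Algorithm 2 (Fixed model).** Start with $X^0=X$. In phase $h=0,1,\dots$:

1. Compute a core set $\mathcal C$ of $X^h$. Play each element $2^h$ times and record its average reward $\hat\mu(x)$.
2. Set $\hat\theta=V^{-1}\sum_{x\in\mathcal C}\hat\mu(x)x$ and $e_h=\alpha^2\sqrt{2^{1-h}\log(2(M+1)T^3)}$.
3. Set $X^{h+1}=\{x\in X^h:\langle x,\hat\theta\rangle\ge\max_{x'\in X^h}\langle x',\hat\theta\rangle-2e_h\}$.

**Theorem 1.** In the fixed model, Algorithm 2 is efficient and has
$$\mathcal R(T)=\tilde O\big(d\sqrt T+\epsilon d^{3/4}T\big).$$

The algorithm does not use $\epsilon$, and its first term is the minimax rate of the well-specified problem (Dani et al. 2008). In the contextual model we take $\epsilon$ as known.

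**Algorithm 3 (Contextual model).** Let $\xi=\min\{1,\alpha\sqrt{K(\mathrm{Reg}/T+\epsilon^2)}\}$ and $H=\lceil\log_2(2/\xi)\rceil$. In round $t$:

1. Define $\hat\Delta(x)=\max_{x'\in X_t}\langle x'-x,\hat\theta_t\rangle$.
2. For $0\le h\le H$, compute a core set $\mathcal C_h$ of the layer $\{x\in X_t:\hat\Delta(x)\le2^h\xi\}$.
3. With probability $2^{-h-1}$, play a uniform element of $\mathcal C_h$. With the remaining probability, play an action with $\hat\Delta=0$.

**Theorem 2.** In the contextual model, Algorithm 3 is efficient and has
$$\mathcal R(T)=\tilde O\big(d^{3/4}(\sqrt{T\,\mathrm{Reg}}+\epsilon T)\big).$$

## 5. A Matching Computational Lower Bound

This section contains our main result. Throughout, $d$ is a power of $16$.

**Theorem 3.** Assume Conjecture 1 or Conjecture 2. Fix $\eta\in(0,1/2)$, integers $C\ge2$ and $C'\ge0$, and an efficient learner. The following hold for all large $d$.

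(a) For $\epsilon=1/d$ and $T=d^C$, some noiseless instance of the fixed model has $\mathcal R(T)\ge\epsilon d^{3/4-\eta}T$.

(b) For $\epsilon=0$, $\mathrm{Reg}=2d^{C'}$ and $T=d^{C+C'}$, some contextual instance and valid oracle give $\mathcal R(T)\ge d^{3/4-\eta}\sqrt{T\,\mathrm{Reg}}$.

Each polytope has encoding length polynomial in $d$. Under Conjecture 2, this polynomial depends only on $\eta$.

**Remark 1.** Under Conjecture 2, we may fix the polytopes first and then take $C$ large. This excludes every guarantee of the form $\mathrm{poly}(\text{input length})\,T^{1-c}+\epsilon d^{3/4-\eta}T$ with $c>0$.

Theorem 3 follows from polytopes that are long in some direction, although every point one can find efficiently is nearly orthogonal to it.

**Definition 1.** A random pair $(X,\theta)$, with $X\subset\mathcal B_d$ and $\theta\in\mathcal B_d$, is *$\kappa$-hidden* from an algorithm if the following holds. The algorithm receives only $X$ and lists points $x_1,x_2,\dots\in X$. With probability $1-o(1)$,
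$$\max_{x\in X}\langle x,\theta\rangle\ge d^{-1/4-\kappa}\qquad\text{and}\qquad\max_t|\langle x_t,\theta\rangle|\le d^{-1+\kappa}.$$

**Theorem 4.** Fix $\kappa>0$.

(i) Under Conjecture 2, a pair samplable in time $\mathrm{poly}(d)$ is $\kappa$-hidden from every polynomial-time algorithm.

(ii) Under Conjecture 1, for each integer $C\ge1$, a pair samplable in time $\mathrm{poly}(d)$ is $\kappa$-hidden from every polynomial-time algorithm that lists at most $d^C$ points.

Part (i) is proved in Appendix A. There, an action is a sum of columns of a sign matrix, and the good action sums the few columns that share a weak bias. The difficulty is that a learner with many rounds can guess a biased column and use it to estimate $\theta$. We therefore constrain the polytope in the direction of each such estimate. Unequal weights on the two halves of the coordinates keep the good action feasible.

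**Remark 2.** Suppose a design $\pi$ satisfies $\max_{x\in X}\langle x,z\rangle^2\le\Gamma\,\mathbb E_{x\sim\pi}\langle x,z\rangle^2$ for all $z$. Optimal designs have $\Gamma\le d$, and barycentric spanners give $\Gamma=O(d^2)$. Taking $z=\theta$ in Theorem 4(i) shows that no efficient algorithm can guarantee $\Gamma\le d^{3/2-\eta}$ with an explicitly listed design.

## 6. Conclusion

On action sets given by linear programs, polynomial-time learners can limit amplification to $\tilde O(d^{3/4})$, and planted clique conjectures rule out any smaller exponent. The same exponent governs reductions to online regression. The lower bounds are conditional, and Theorem 3(b) concerns learners that use the regression oracle as a black box. The right exponent for action sets given by semidefinite programs is not determined here.

## Appendix A. Proof of Theorem 4(i)

The proof has three steps. Its lemmas are proved in Appendix B. Fix an integer $L\ge\max\{4,3/\kappa\}$ and let $\tau=1/L$. All statements are for large $d$, with the other parameters fixed.

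We begin with a test used in both parts of Theorem 4.

**Lemma 1.** Let $Z$ have indistinguishable null and planted laws, and fix an integer $q$. Let $\mathcal D(Z)\in(\mathbb R^d)^{\otimes2q}$ be estimable in polynomial time to any inverse-polynomial accuracy, with probability $1-o(1)$. Suppose $\mathbb E_{\rm null}\|\mathcal D(Z)\|^2\le d^{-2q-2}$. Then under the planted law, with probability $1-o(1)$,
$$|\langle\mathcal D(Z),u^{\otimes2q}\rangle|\le1\quad\text{for all }\|u\|\le\sqrt d.$$

**Step 1. Constructing the polytope.** Set
$$n_1=d^{L+1},\quad N=n_1^3,\quad\sigma=d^{-1/4-\tau},\quad\beta=\sigma\log d,\quad\rho=d\lceil\log d\rceil.$$
Let $(\gamma_i,w_i)=(1,-1)$ for $i\le d/2$ and $(\gamma_i,w_i)=(1/2,4)$ for $i>d/2$. Then
$$\sum_iw_i\gamma_i^2=0,\qquad\sum_iw_i=3d/2. \tag{3}$$

Let $\zeta_i$ be independent standard normals conditioned on $|\zeta_i|\le\log d$, and put $b_i=\gamma_i\operatorname{erf}(\sigma\zeta_i/\sqrt2)$. The $b_i$ are independent and symmetric, with $|b_i|\le\beta$ and $\mathbb Eb_i^2=\gamma_i^2\nu$ for some $\nu=\Theta(\sigma^2)$.

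Under the null law, $Z\in\{\pm1\}^{d\times N}$ is uniform. Under the planted law, draw $b$ and a uniform set $S$ of $n_1$ columns. Then draw the entries independently with means $\mathbb E[Z_{ic}\mid b,S]=b_i\mathbf 1\{c\in S\}$.

**Lemma 2.** Under Conjecture 2, these two laws are indistinguishable.

For any sign matrix $Z$, define
$$P(Z)=\Big\{x=Zy:\ y\in[0,1]^N,\ \sum_cy_c\le d,\ \Big|\sum_iw_iZ_{ic}x_i\Big|\le d^{5/4}\text{ for all }c\Big\}.$$
This polytope contains $0$ and lies in $d^{3/2}\mathcal B_d$. Define also
$$u_i=\frac{w_ib_i}{16\beta\gamma_i^2},\qquad\text{so that }|u_i|\le1.$$

Let $Z^{(p)}$ keep each column of $Z$ independently with probability $p$ and replace the others by uniform columns. With $Z$ planted and $p_*=d/(2n_1)$, our pair is
$$X=d^{-3/2}P(Z^{(p_*)}),\qquad\theta=u/\sqrt d.$$
We work with $P$ and $u$, and divide inner products by $d^2$ at the end.

**Lemma 3.** Under the planted law, with probability $1-o(1)$, some $v\in P(Z^{(p_*)})$ has $\langle v,u\rangle\ge d^{7/4-2\tau}$. Under the null law, with probability $1-o(1)$, $P(Z^{(p_*)})\subset\rho\mathcal B_d$.

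The first statement gives the first requirement of Definition 1.

**Step 2. Bounding moments when few planted columns remain.** Fix a polynomial-time algorithm. It lists at most $d^C$ points for some integer $C\ge1$. Set
$$k=3C+2,\qquad q=L(2C+2).$$
For a listed point $x_t\in P(Z)$, put $\tilde x_t=\rho^{-1}x_t\mathbf 1\{\|x_t\|\le\rho\}$. Define
$$f(Z)=\mathbb E\sum_t\tilde x_t^{\otimes2q}, \tag{4}$$
where the mean is over the algorithm's randomness. Then $\|f\|\le d^C$, and $\langle f(Z),u^{\otimes2q}\rangle\ge0$ for every $u$.

**Lemma 4.** Let $p_j=j/n_1$ for $0\le j\le k$. Under the planted law,
$$\mathbb E\langle\mathsf T_{p_j}f(Z),u^{\otimes2q}\rangle=O(d^C).$$

**Step 3. Extrapolating to many planted columns.** Let $\omega_j$ be the Lagrange weights that extrapolate from $p_0,\dots,p_k$ to $p_*$, and let $\mathcal D$ be the extrapolation error:
$$\omega_j=\prod_{0\le i\le k,\ i\ne j}\frac{d/2-i}{j-i},\qquad\mathcal D=\mathsf T_{p_*}f-\sum_{j=0}^k\omega_j\mathsf T_{p_j}f.$$

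**Lemma 5.** We have $\sum_j|\omega_j|\le d^k$ and $\mathbb E_{\rm null}\|\mathcal D(Z)\|^2\le d^{-2q-2}$.

Given $Z$, we can estimate each $\mathsf T_pf(Z)$ by resampling columns, running the algorithm and averaging. The tensors have polynomial dimension and norm, and the weights are polynomially bounded. By Chebyshev's inequality, polynomially many runs give any inverse-polynomial accuracy. Hence Lemma 1 applies to $\mathcal D$.

By Lemmas 4 and 5 and Markov's inequality, with probability $1-o(1)$,
$$\sum_j|\omega_j|\,\langle\mathsf T_{p_j}f(Z),u^{\otimes2q}\rangle\le d^{C+k+1}.$$
Now run the algorithm on $P(Z^{(p_*)})$. By Lemma 1, with probability $1-o(1)$ over $(Z,u)$,
$$\mathbb E\Big[\sum_t\langle\tilde x_t,u\rangle^{2q}\,\Big|\,Z,u\Big]=\langle\mathsf T_{p_*}f(Z),u^{\otimes2q}\rangle\le1+d^{C+k+1}.$$
Since $2q\tau=C+k+2$, Markov's inequality gives $\max_t|\langle\tilde x_t,u\rangle|\le d^\tau$ with probability $1-o(1)$.

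It remains to remove the truncation. Checking whether some listed point is longer than $\rho$ is a polynomial-time test on $Z$. It accepts with probability $o(1)$ under the null law by Lemma 3, and hence under the planted law by Lemma 2. So with probability $1-o(1)$,
$$d^{-2}\max_t|\langle x_t,u\rangle|\le\rho\, d^{\tau-2}\le d^{-1+\kappa}.$$
The pair $(X,\theta)$ does not depend on $C$, which completes the proof. ∎

## Appendix B. Proof of Lemmas for Theorem 4

### B.1. Proof of Lemma 1

Estimate $\mathcal D(Z)$ to within $d^{-q}/4$, and accept if the estimate has norm above $d^{-q}/2$. Under the null law, $\|\mathcal D\|>d^{-q}/4$ has probability at most $16/d^2$, so the test accepts with probability $o(1)$. The same must hold under the planted law. There, $\|\mathcal D\|\le d^{-q}$ therefore holds with probability $1-o(1)$. Finally, $\|u^{\otimes2q}\|\le d^q$. ∎

### B.2. Proof of Lemma 2

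Start from the matrix in Conjecture 2. Let $\varphi$ be the standard normal density. Let $\varphi_+$ be the density of $\mathcal N(1/\log d,1)$ conditioned to be at most $\frac12\log d$. Then $\varphi_+\le(e^{1/2}+o(1))\varphi\le2\varphi$, so $\varphi_-=2\varphi-\varphi_+$ is a density.

Replace each entry $\pm1$ by a draw from $\varphi_\pm$, using rejection sampling. A uniform sign becomes a standard normal. A planted entry becomes $\mathcal N(1/\log d,1)$ up to total variation $d^{-\omega(1)}$. So the resulting matrix $Y$ is standard Gaussian under the null law. Under the planted law it is, up to total variation $o(1)$, a standard Gaussian matrix plus $z\mathbf 1_S^\top$. The norm of $z$ is known and is at least $d^{1/4-\tau/2}/\log d$.

Independently draw $z'\sim\mathcal N(0,\sigma^2I_d)$, a Haar orthogonal matrix $U$, and a standard Gaussian matrix $Y'$. With $s=\min\{1,\|z'\|/\|z\|\}$, form
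$$sUY+\sqrt{1-s^2}\,Y'.$$
Given $(s,U)$, the noise is still standard Gaussian. With probability $1-o(1)$, $\|z'\|\le2d^{1/4-\tau}\le\|z\|$. Hence the new shift $sUz$ is within total variation $o(1)$ of $\mathcal N(0,\sigma^2I_d)$, and so of $\sigma\zeta$.

Take entrywise signs. In the last $d/2$ rows, independently replace each entry by a uniform sign with probability $1/2$. This polynomial-time map sends the two laws of Conjecture 2 to our two laws, up to total variation $o(1)$. ∎

### B.3. Proof of Lemma 3

Write $Z'=Z^{(p_*)}$, and let $S'$ be the set of planted columns that were kept. Its size $\ell$ is binomial with mean $d/2$, so $d/4\le\ell\le d$ with probability $1-o(1)$. Condition on such an $S'$ and set $v=Z'\mathbf 1_{S'}$.

The pairs $(b_i,\text{row }i\text{ of }Z')$ are independent. Each $v_i$ has subgaussian norm $O(\ell\beta+\sqrt\ell)=O(d\beta)$. By (3),
$$\mathbb E\langle v,u\rangle=\frac{\ell\nu}{16\beta}\sum_iw_i=\Omega(d^2\sigma/\log d).$$
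The standard deviation is $O(d^{3/2}\beta)$, which is of smaller order. Thus $\langle v,u\rangle\ge d^{7/4-2\tau}$ with probability $1-o(1)$.

For feasibility, consider $Y_c=\sum_iw_iZ'_{ic}v_i$. Its mean is zero for $c\notin S'$. For $c\in S'$, (3) gives
$$\mathbb EY_c=\sum_iw_i\big(1+(\ell-1)\gamma_i^2\nu\big)=3d/2.$$
The summands of $Y_c$ are independent and bounded in absolute value by $4|v_i|$. So $Y_c-\mathbb EY_c$ has subgaussian norm $O(d^{3/2}\beta)=O(d^{5/4-\tau}\log d)$. A union bound over the $N$ columns gives $\max_c|Y_c|\le d^{5/4}$ with probability $1-o(1)$. Then $v\in P(Z')$.

Under the null law, $Z'$ is uniform. The polytope lies in the convex hull of the points $Z'\mathbf 1_I$ with $|I|\le d$, of which there are at most $(N+1)^d$. By (1), $\mathbb E\exp(\|Z'\mathbf 1_I\|^2/4d)\le2^{d/2}$. Some such point is longer than $\rho$ with probability at most
$$(N+1)^d\,2^{d/2}e^{-d\log^2d/4}=o(1).\qquad∎$$

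### B.4. Proof of Lemma 4

Let $Z'=Z^{(p_j)}$, let $S'$ be the set of kept planted columns, and let $\ell=|S'|$. It suffices to show $\mathbb E\langle\tilde x_t,u\rangle^{2q}=O(1)$ uniformly in $t$.

The variable $\ell$ is binomial with mean at most $k$, so $\mathbb P(\ell>\log d)=d^{-\omega(1)}$. Since $|\langle\tilde x_t,u\rangle|\le\sqrt d$, this event contributes $o(1)$.

Condition on $Z'$, on $S'$ with $\ell\le\log d$, and on the algorithm's randomness. This fixes $\tilde x_t$. The $b_i$ remain independent. With $z_i=\sum_{c\in S'}Z'_{ic}$, the likelihood of $b_i$ is proportional to
$$\prod_{c\in S'}(1+b_iZ'_{ic})=1+b_iz_i+O(\ell^2\beta^2).$$
Its prior mean is $1+O(\ell^2\beta^2)$. The prior mean of its product with $b_i$ is $\gamma_i^2\nu z_i+O(\ell^2\beta^3)$. Since $\ell\beta=o(1)$, the conditional mean of $u_i$ is
$$\bar u_i=\frac{\nu}{16\beta}w_iz_i+O(\ell^2\beta^2).$$

The point $\rho\tilde x_t$ lies in $P(Z')$. Summing its constraints over $c\in S'$, and using $\nu\le\beta^2$ and $\|\tilde x_t\|_1\le\sqrt d$, we obtain
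$$|\langle\tilde x_t,\bar u\rangle|\le\frac{\beta\ell d^{5/4}}{\rho}+O(\ell^2\beta^2\sqrt d)=o(1).$$
The $u_i$ are conditionally independent and lie in $[-1,1]$, and $\|\tilde x_t\|\le1$. By Hoeffding's lemma, $\langle\tilde x_t,u-\bar u\rangle$ is conditionally $1$-subgaussian. Its moment of order $2q$ is therefore $O(1)$. ∎

### B.5. Proof of Lemma 5

For $d\ge2k$, we have $|\omega_j|\le(d/2)^k/(j!(k-j)!)$. Summing gives $\sum_j|\omega_j|\le d^k$.

By (2), the coefficient of $f_I$ in $\mathcal D$ is $p_*^{|I|}-\sum_j\omega_jp_j^{|I|}$. It vanishes when $|I|\le k$, because interpolation is exact in those degrees. When $|I|>k$, its absolute value is at most
$$(d^{-L}/2)^{k+1}+d^k(kd^{-L-1})^{k+1}\le d^{-L(k+1)}.$$
Orthogonality gives $\mathbb E_{\rm null}\|\mathcal D\|^2\le d^{2C-2L(k+1)}$. Finally, $L(k+1)=q+L(C+1)\ge q+C+1$. ∎

## Appendix C. Other Proofs

### C.1. Proof of Proposition 1

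By the matrix Chernoff bound (Tropp 2012), $G\succeq I/2$ except with probability $de^{-n/(8d)}\le\delta/2$.

We claim that, except with probability $\delta/2$, all weights $\pi_{ij}\ge0$ with $\sum_i\pi_{ij}\le1$ for every $j$ satisfy
$$\frac1n\sum_{i=1}^m\Big\|\sum_j\pi_{ij}g_j\Big\|\le\sqrt{8\log(m+1)}. \tag{5}$$
By convexity, it suffices to consider the $(m+1)^n$ choices of disjoint sets $S_1,\dots,S_m\subset\{1,\dots,n\}$. For one choice, Cauchy–Schwarz bounds the left side by $\sqrt{Q/n}$, where
$$Q=\sum_{i:S_i\ne\emptyset}\frac1{|S_i|}\Big\|\sum_{j\in S_i}g_j\Big\|^2.$$
This is a sum of at most $md\le n$ independent squares covered by (1), so $\mathbb Ee^{Q/4}\le2^{n/2}$. Thus (5) fails with probability at most $(m+1)^n2^{n/2}(m+1)^{-2n}\le2^{-n/2}\le\delta/2$.

Assume both events hold. For $x=\Phi y\in X$, let $s(x)=a-Ay\ge0$. Strong duality gives
$$\sum_i\lambda_{ji}s_i(x)=\max_{x'\in X}\langle g_j,x'\rangle-\langle g_j,x\rangle. \tag{6}$$
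The right side is at most $2\bar r\sqrt d$, because both $g_j$ and $-g_j$ were maximized. Applying (5) and $\|G^{-1}\|\le2$ yields
$$\sum_{i=1}^ms_i(x)\|\psi_i\|\le4\bar r\sqrt{8d\log(m+1)}.$$

Subtract (6) at $x$ from (6) at $\psi_0$, multiply by $G^{-1}g_j/n$, and sum over $j$. This gives
$$x=\psi_0+\sum_{i=1}^m\big(s_i(\psi_0)-s_i(x)\big)\psi_i.$$
The coefficients $t_i$ satisfy $\sum_i|t_i|\|\psi_i\|\le\bar r+8\bar r\sqrt{8d\log(m+1)}\le\Lambda\bar r$. Since $\pm\psi_i$ were maximized, $|\langle\psi_i,x\rangle|\le\bar r\|\psi_i\|$. Hence $\|x\|^2=\sum_it_i\langle\psi_i,x\rangle\le\Lambda\bar r^2$. ∎

### C.2. Proof of Proposition 2

Start with $\mathcal C$ empty. From an $LDL^\top$ factorization of $V^{-1}$, compute a rational $B$ with $\|Bx\|\le\|x\|_{V^{-1}}\le2\|Bx\|$ for all $x$. Run Probe on $BX$ with $\delta=T^{-3}/(K+1)$. If a returned point $Bx$ has $\|x\|_{V^{-1}}>1$, add $x$ to $\mathcal C$ and repeat. We use basic optimal solutions, so bit lengths stay polynomial.

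Each addition at least doubles $\det V$. After $k$ additions, comparison with the trace gives $2^{k/d}\le1+kT/d$. This forces $k/d\le\max\{6,2\log_2T\}$, so $k\le K$.

With probability at least $1-T^{-3}$, all calls succeed. In the last call, $\bar r\le1$. Proposition 1 then gives (a), since $2\sqrt\Lambda\le\alpha$. It gives (b) with $p_i=\Lambda B^{-1}\psi_i/\|\psi_i\|$ for nonzero $\psi_i$ and $p_i=0$ otherwise, since $2\Lambda\le\alpha^2$. Padding $\mathcal C$ to size $K$ with points of $X$ preserves both properties. ∎

### C.3. Proof of Theorem 1

In a completed phase,
$$\hat\theta-\theta=V^{-1}\Big(\sum_{x\in\mathcal C}(\mu(x)-\langle x,\theta\rangle)x-\frac\theta T\Big)+V^{-1}\sum_{x\in\mathcal C}(\hat\mu(x)-\mu(x))x.$$
The first term has $V$-norm at most $\epsilon\sqrt K+T^{-1/2}$. The inner product of the second with $p_i$ is subgaussian with variance proxy $\alpha^42^{-h}$. By Proposition 2 and a union bound, except with probability $2T^{-3}$,
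$$\sup_{x\in X^h}|\langle x,\hat\theta-\theta\rangle|\le e_h+e_*,\qquad e_*=\alpha(\epsilon\sqrt K+T^{-1/2}).$$
There are $O(\log T)$ phases, so failures add $O(1)$ regret. Assume none occurs.

Let $v_h=\max_{x\in X^h}\langle x,\theta\rangle$. If a maximizer is eliminated, the empirical maximizer beats it by more than $2e_h$ under $\hat\theta$. The empirical maximizer then has true value at least $v_h-2e_*$. So $v_{h+1}\ge v_h-2e_*$ in all cases.

Every point of $X^{h+1}$ has value at least $v_h-4e_h-2e_*$. Each round of phase $h+1$ therefore costs at most $2\epsilon+2(h+1)e_*+4e_h$. That phase has at most $K2^{h+1}$ rounds and starts only if $K2^h\le T$. Phase $0$ costs at most $2\sqrt{KT}$. Summing,
$$\mathcal R(T)=O\big(\alpha^2\sqrt{KT\log M}+e_*T\log T\big)=\tilde O\big(d\sqrt T+\epsilon d^{3/4}T\big).$$

Each phase adds one inequality. To keep its encoding short, round $\hat\theta$ to Euclidean accuracy $1/T$ and round the threshold down by at most $1/T$. This adds $O(\log T)$ regret. ∎

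### C.4. Proof of Theorem 2

The bound is trivial when $\xi=1$, so assume $\xi<1$. Failed core sets contribute $O(1)$ in total.

Condition on the past and on successful core sets in round $t$. Let $z=\theta_t-\hat\theta_t$, and let $E_t$ be the conditional mean of $\langle x_t,z\rangle^2$. By Proposition 2(a), every $x$ in layer $h$ satisfies
$$\langle x,z\rangle^2\le\alpha^2(4/T+2^{h+1}KE_t)\le2^hU_t,\qquad U_t=\alpha^2(4/T+2KE_t).$$

Let $x^*$ maximize $\langle x,\theta_t\rangle$ over $X_t$, and let $h$ be the first layer containing it. Then $2^h\xi\le2\hat\Delta(x^*)+\xi$, so
$$\langle x^*,z\rangle\le\frac{2^h\xi}2+\frac{U_t}{2\xi}\le\hat\Delta(x^*)+\frac\xi2+\frac{U_t}{2\xi}.$$
Now write
$$\langle x^*-x_t,\theta_t\rangle=\langle x^*,z\rangle-\hat\Delta(x^*)+\hat\Delta(x_t)-\langle x_t,z\rangle.$$
The mean of $\hat\Delta(x_t)$ is at most $(H+1)\xi/2$, and the mean of $|\langle x_t,z\rangle|$ is at most $\xi/2+E_t/(2\xi)$. The expected regret in the round is thus at most
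$$2\epsilon+\frac{(H+3)\xi}2+\frac{U_t+E_t}{2\xi}.$$

By Assumption 1, the oracle's expected excess loss given $x_t$ is at least $\frac12\langle x_t,z\rangle^2-2\epsilon^2$. So Assumption 2 gives $\sum_t\mathbb EE_t\le2\,\mathrm{Reg}+4\epsilon^2T$. Summing over rounds yields $\mathcal R(T)=O(H\xi T)$, and $H=O(\log T)$. ∎

### C.5. Proof of Theorem 4(ii)

Keep $L$ and $\tau$ from Appendix A. Set $\ell=\lfloor d^{1/2-\tau}\rfloor$ and $s=\binom\ell2$.

*Blocks.* Given a graph on $2d$ vertices, record the edges between its two halves in a $d\times d$ sign matrix. Let $\Psi$ have as columns the entrywise products of all pairs of distinct columns of this matrix. Let $W$ be the orthogonal Hadamard matrix, and let $D_1,D_2$ be independent uniform diagonal sign matrices. Define the *block* $Z$ and its polytope by
$$Z=D_1WD_2\Psi,\qquad P'(Z)=\Big\{Zy:0\le y\le1,\ \sum_ey_e\le s\Big\}\subset d^{3/2}\mathcal B_d.$$
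Null blocks come from $G(2d,1/2)$, and planted blocks have a clique of size $3\ell$. They are indistinguishable under Conjecture 1.

We use Theorem 12.31 of Foucart and Rauhut (2013). Suppose the $d$ rows of a matrix are independent evaluations of $N'$ orthonormal functions bounded by one, and $d\ge c_0s\log^4N'$ for an absolute constant $c_0$. Then, except with probability $N'^{-\log^3N'}$, the matrix maps every $s$-sparse $y$ to a vector of squared norm at most $2d\|y\|^2$.

This applies to $\Psi$ in a null block. Since $2s\le d$, we get $P'(Z)\subset d\mathcal B_d$ except with probability $d^{-\omega(1)}$.

In a planted block, with probability $1-o(1)$, each half contains at least $\ell$ clique vertices. Let $R$ be $\ell$ clique rows, or any $\ell$ rows if this fails. Set
$$u=\sqrt{d/\ell}\,D_1WD_2\mathbf 1_R,\qquad\text{so that }\|u\|=\sqrt d.$$
Selecting the $s$ pairs among $\ell$ clique columns gives $v\in P'(Z)$ with $\langle v,u\rangle=s\sqrt{d\ell}\ge d^{7/4-3\tau}$. Also, Khintchine's inequality in $D_1$ and then in $D_2$ gives
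$$\mathbb E\langle x,u\rangle^{2q}\le(2q)^{2q}\quad\text{for every fixed }x\in\mathcal B_d\text{ and integer }q\ge1. \tag{7}$$

*The pair.* Let $q=L(C+1)$ and $n=d^{2C+2q+2}$. Take $n$ independent blocks $Z_i$, all null except one planted block at a uniform position. The convex hull of their polytopes is
$$P'=\Big\{\sum_iZ_iy_i:\ 0\le y_i\le z_i\mathbf 1,\ \mathbf 1^\top y_i\le sz_i,\ \sum_iz_i\le1\Big\}.$$
Set $X=d^{-3/2}P'$ and $\theta=u/\sqrt d$. The point $v$ gives the first requirement of Definition 1.

*Hiding.* Define $f(Z_1,\dots,Z_n)$ as in (4), with $\rho=d$. Let $\mathcal D(Z)=\frac1n\sum_if_{\{i\}}(Z)$. Then $f_\emptyset+\mathcal D(Z)$ is the mean of $f$ when $Z$ is inserted at a uniform position among null blocks. So $\mathcal D(Z)$ can be estimated by sampling. Convexity and (2) give
$$\mathbb E_{\rm null}\|\mathcal D\|^2\le d^{2C}/n=d^{-2q-2}.$$

By (7) and Markov's inequality, $\langle f_\emptyset,u^{\otimes2q}\rangle\le d^{C+1}$ with probability $1-o(1)$. By Lemma 1, with probability $1-o(1)$,
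$$\mathbb E\Big[\sum_t\langle\tilde x_t,u\rangle^{2q}\,\Big|\,Z,u\Big]\le1+d^{C+1}.$$
Since $2q\tau\ge C+2$, we have $\max_t|\langle\tilde x_t,u\rangle|\le d^\tau$ with probability $1-o(1)$.

When all blocks are null, a listed point is longer than $d$ with probability $o(1)$. By indistinguishability, the same holds with one planted block. Hence $d^{-2}\max_t|\langle x_t,u\rangle|\le d^{-1+\tau}$ with probability $1-o(1)$. ∎

### C.6. Proof of Theorem 3

Apply Theorem 4 with $\kappa=\eta/4$.

*Part (a).* Draw $(X,\theta)$, and set
$$\theta^*=d^{-\kappa}\theta,\qquad\mu(x)=\langle x,\theta^*\rangle\,\mathbf 1\{|\langle x,\theta^*\rangle|>\epsilon\}.$$
Assumption 1 holds. Running the learner on $X$ with all rewards equal to zero is a polynomial-time algorithm that lists $d^C$ points. With probability $1-o(1)$, they all satisfy $|\langle x_t,\theta^*\rangle|\le1/d=\epsilon$, while the best action has reward at least $\epsilon d^{3/4-2\kappa}$.

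On this event, the real run with the same randomness coincides with the simulated run and earns zero. The regret averaged over instances is therefore at least $(1-o(1))\epsilon d^{3/4-2\kappa}T$. Some instance attains the stated bound.

*Part (b).* Present $J=d^{C'}$ contexts in order, each for $n=d^C$ rounds. Give each context an independent pair $(X,\theta)$ and the parameter $\theta^*=d^{1-2\kappa}n^{-1/2}\theta\in\mathcal B_d$. Rewards are signs with mean $m_t=\langle x_t,\theta^*\rangle$.

In each context, the oracle outputs zero until its cumulative excess loss there exceeds one, and outputs $\theta^*$ afterwards. One round adds at most one to this excess. So Assumption 2 holds with $\mathrm{Reg}=2J$.

Choose a context uniformly. In a *reference run*, simulate the earlier contexts exactly. In the chosen context, give the learner fair signs as rewards and zero as every oracle output. This is a polynomial-time algorithm that does not use the chosen context's $\theta$. By Theorem 4, with probability $1-o(1)$, all $n$ actions in that context have $|m_t|\le\bar m$, where $\bar m=d^{-\kappa}n^{-1/2}$.

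Stop either run as soon as it chooses an action with $|m_t|>\bar m$, or the excess loss in the context exceeds one. In the reference run, the excess is
$$\sum_t(2m_tr_t-m_t^2)\le2\sum_tm_tr_t.$$
By Kolmogorov's inequality, it causes a stop with probability at most $4n\bar m^2=o(1)$. So the reference run stops with probability $o(1)$.

Before stopping, the real and reference runs differ only in their reward laws. By the chain rule, the relative entropy of the stopped reference run with respect to the stopped real run is at most $n\bar m^2=o(1)$. By Pinsker's inequality, the real run also stops with probability $o(1)$.

With probability $1-o(1)$, the best action in the chosen context has mean at least $d^{3/4-3\kappa}n^{-1/2}$. That context therefore has expected regret at least $(1-o(1))d^{3/4-3\kappa}\sqrt n$. Since it was chosen uniformly, the total regret averaged over instances is at least
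$$(1-o(1))\,d^{3/4-3\kappa}J\sqrt n=(1-o(1))\,d^{3/4-3\kappa}\sqrt{T\,\mathrm{Reg}/2}.$$
For large $d$, this exceeds the stated bound. ∎
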